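# ON DETECTION OF GAUSSIAN STOCHASTIC SEQUENCES: A SHORT PROOF WITH A SHARP CONSTANT

Claude

*Autonomous unpublished manuscript*

A Gaussian signal with an unknown vector of intensities from a set $\mathcal E$ is to be detected in white Gaussian noise. Burnashev found conditions under which $\mathcal E$ may be replaced by a subset, or asymptotically by one point. We give a short proof of these results. The main step, a lower bound for the miss probability, comes from integrating one change of variables over its parameter. It shows that the Chernoff bound is accurate to within a factor of about $\sqrt{\pi n}$ for all intensities, and it gives the best possible value of that factor.

## § 1. Introduction

**1. Simple hypotheses.** Throughout, $\xi_1,\dots,\xi_n$ are independent $\mathcal N(0,1)$ variables. The observation $\mathbf y\in\mathbb R^n$ has one of the two distributions

$$
\mathcal H_0:\ y_i=\xi_i,\qquad\qquad \mathcal H_1:\ y_i=\sqrt{1+\sigma_i^2}\,\xi_i ,
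$$

where $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ and $\sigma_i\ge0$. We write $\mathbf P_0$ and $\mathbf P_{\boldsymbol\sigma}$ for them, and put

$$
r_i=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad D=\sum_i\ln(1+\sigma_i^2),\qquad T=\sum_i r_i,\qquad B=2\sum_i r_i^2 . \tag{1}
$$

The log-likelihood ratio is $\ell(\mathbf y,\boldsymbol\sigma)=\frac12\left(\sum_i r_iy_i^2-D\right)$. Thus the Neyman–Pearson test with threshold $A$ accepts $\mathcal H_0$ when

$$
\sum_i r_iy_i^2\le t,\qquad t=D+A. \tag{2}
$$

Its false alarm and miss probabilities are

$$
\alpha(A,\boldsymbol\sigma)=\mathbf P\Big(\sum_i r_i\xi_i^2>t\Big),\qquad
\beta(A,\boldsymbol\sigma)=\mathbf P\Big(\sum_i \sigma_i^2\xi_i^2\le t\Big). \tag{3}
$$

Burnashev [1] works in the range $T<t<\sum_i\sigma_i^2$. We need only

$$
0<t<\sum_i\sigma_i^2 . \tag{4}
$$

**2. Composite alternative.** When the intensity vector is known only to lie in a set $\mathcal E$, the minimax miss probability is

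$$
\beta^*(\alpha,\mathcal E)=\inf_{\mathcal A:\ \mathbf P_0(\mathcal A)\ge1-\alpha}\ \ \sup_{\boldsymbol\lambda\in\mathcal E}\mathbf P_{\boldsymbol\lambda}(\mathcal A),
$$

where $\mathcal A$ runs over Borel acceptance regions for $\mathcal H_0$. The question is when a point $\boldsymbol\sigma\in\mathcal E$ satisfies

$$
\ln\beta^*(\alpha,\mathcal E)=(1+o(1))\ln\beta^*(\alpha,\{\boldsymbol\sigma\}). \tag{5}
$$

Limits are taken along any sequence of problems, so $n,\mathcal E,\boldsymbol\sigma$ and $\alpha$ may all vary. Conditions imposed on all $\boldsymbol\lambda\in\mathcal E$ are understood uniformly in $\boldsymbol\lambda$.

The answer involves the strictly concave function

$$
g(u)=g_{\boldsymbol\sigma}(u)=\frac12\sum_i\ln(1+u\sigma_i^2)-\frac{ut}2,\qquad u\ge0 . \tag{6}
$$

By (4), it attains its maximum $G=g(u_0)$ at the point $u_0>0$ where

$$
\sum_i\frac{\sigma_i^2}{1+u_0\sigma_i^2}=t. \tag{7}
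$$

The main result of [1] consists of sufficient conditions for (5) (Proposition 3 there) and the estimate on which they rest (Proposition 5 there):

$$
0\le-\ln\beta(A,\boldsymbol\sigma)-G\le\sqrt{\delta n\ln(\pi n)}+\ln(\pi n),\qquad \delta=\ln\frac{\max_i\sigma_i^2}{\min_i\sigma_i^2}. \tag{8}
$$

The left inequality is Chernoff's bound, and the work lies in the right one. In [1] the intensities are sorted and cut into blocks, and each block is bounded by means of a $\chi^2$ lemma. The threshold is then divided optimally among the blocks, two saddle points are compared, and the number of blocks is optimized. Without any of these steps, we prove in § 3 that

$$
0\le-\ln\beta(A,\boldsymbol\sigma)-G\le R:=\min\big\{\ln c_n,\ 4\sqrt G+9\big\},\qquad c_n=\Gamma\Big(\frac n2+1\Big)\Big(\frac{2e}n\Big)^{n/2}. \tag{9}
$$

Stirling's inequality gives $c_n\le e^{1/(6n)}\sqrt{\pi n}<\pi n$, so the first term of the minimum already implies (8). The second term makes $R=o(G)$ whenever $G\to\infty$. For this reason the conditions for (5), derived in § 4, need no assumption on $\delta$ or on the growth of $G$ relative to $n$.

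For a fixed $\alpha$ and exponents of order $n$, property (5) was studied for stationary signals by Zhang and Poor [2], and for general covariance matrices in Burnashev's later paper [3]. Those results do not cover an arbitrary threshold in (4). Mourtada's recent small ball estimates [4] apply to general symmetric convex sets, but they lose a constant factor in the exponent, which is too much for (5).

Our starting identity is the classical Esscher–Cramér change of measure; see Lifshits [5] for lower tails of weighted sums in terms of the Laplace transform. The second term in (9) comes from the standard use of Chebyshev's inequality at a shifted parameter, in the manner of Jain and Pruitt [6]. The step that I have not found in earlier work is the integration over the parameter, which gives the first term.

We begin in § 2 with the reduction of $\mathcal E$ to a subset [1, Proposition 1]. Two routine computations are left to the Appendix. The normal approximation [1, Proposition 4] and the examples of [1] are not treated, and no result of [1] is used.

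## § 2. Reduction of $\mathcal E$ to a subset

Let $\mathcal E_0\subseteq\mathcal E$, and suppose that each $\boldsymbol\lambda\in\mathcal E$ satisfies $\boldsymbol\lambda\ge\boldsymbol\sigma$ coordinatewise for some $\boldsymbol\sigma\in\mathcal E_0$.

**1. Bayes and likelihood ratio tests.** Call a region $\mathcal A$ *solid* if $\mathbf y\in\mathcal A$ and $|y_i'|\le|y_i|$ for all $i$ imply $\mathbf y'\in\mathcal A$. Realize all the alternatives with the same $\xi_i$, as [1] does for the likelihood ratio test. Each $|y_i|$ then increases with the intensity, so every solid region satisfies

$$
\sup_{\boldsymbol\lambda\in\mathcal E}\mathbf P_{\boldsymbol\lambda}(\mathcal A)=\sup_{\boldsymbol\sigma\in\mathcal E_0}\mathbf P_{\boldsymbol\sigma}(\mathcal A). \tag{10}
$$

The function $\ell$ is nondecreasing in each $|y_i|$. Hence all Bayes regions $\{\int e^{\ell(\mathbf y,\boldsymbol\sigma)}\pi(d\boldsymbol\sigma)\le c\}$ and all likelihood ratio regions $\{\sup_{\boldsymbol\sigma\in\mathcal E_0}[2\ell(\mathbf y,\boldsymbol\sigma)-A(\boldsymbol\sigma)]\le0\}$ are solid.

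**2. Arbitrary tests.** Steiner's symmetrization, taken with Gaussian weight, lets us avoid least favorable priors. Replace every section of $\mathcal A$ parallel to the $i$-th axis by the open symmetric interval of the same $\mathcal N(0,1)$-measure. By Fubini's theorem the new region is Borel and has the same $\mathbf P_0$-probability. By the one-dimensional Neyman–Pearson lemma, none of the probabilities $\mathbf P_{\boldsymbol\lambda}(\mathcal A)$ increases.

The new region is solid in the coordinate $i$. Solidity in any other coordinate is preserved, because nested sections become nested intervals. After the steps $i=1,\dots,n$ the region is solid. So solid regions suffice in the definition of $\beta^*$, and (10) gives the following.

**Proposition 1.** *Passing from $\mathcal E_0$ to $\mathcal E$ changes neither error probability of a Bayes or likelihood ratio test. Moreover, $\beta^*(\alpha,\mathcal E)=\beta^*(\alpha,\mathcal E_0)$ for all $\alpha\in[0,1]$.*

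## § 3. Large deviations for $\beta(A,\boldsymbol\sigma)$

**1. Change of variables. Upper bound.** Write $\beta=\beta(A,\boldsymbol\sigma)$ and

$$
w_i(u)=\frac{u\sigma_i^2}{1+u\sigma_i^2}\in[0,1),\qquad Z(u)=\frac{ut}2-\frac12\sum_iw_i(u)\,\xi_i^2 .
$$

Fix $u>0$ and substitute $x_i=z_i/\sqrt{1+u\sigma_i^2}$ in

$$
\beta=(2\pi)^{-n/2}\int_{\sum\sigma_i^2x_i^2\le t}e^{-|\mathbf x|^2/2}\,d\mathbf x .
$$

The domain becomes $\sum_i w_iz_i^2\le ut$, and $|\mathbf x|^2=|\mathbf z|^2-\sum_i w_iz_i^2$. Therefore

$$
\beta\,e^{g(u)}=\mathbf E\big[e^{-Z(u)}\mathbf 1\{Z(u)\ge0\}\big]. \tag{11}
$$

In particular $\beta\le e^{-g(u)}$, and $u=u_0$ gives the left inequality in (9). Identity (11) itself does not require (4).

**2. Lower bound.** Fix $\xi_1,\dots,\xi_n$. Since $Z(0)=0$ and $Z(u)\to\infty$ as $u\to\infty$, the function $Z$ has a largest zero $U\ge0$. Since the $w_i$ are nondecreasing, $Z'(u)\le t/2$. Hence

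$$
\frac t2\int_0^\infty e^{-Z(u)}\mathbf 1\{Z(u)\ge0\}\,du\ \ge\ \int_U^\infty Z'(u)\,e^{-Z(u)}\,du=1 .
$$

Taking expectations and using (11), we obtain

$$
\frac1\beta\le\frac t2\int_0^\infty e^{g(u)}\,du. \tag{12}
$$

Put $x=\frac12\big(n+(u-u_0)t\big)$. By (7), the $n$ positive numbers $(1+u\sigma_i^2)/(1+u_0\sigma_i^2)$ have arithmetic mean $2x/n$. So $x>0$, and the inequality between the geometric and arithmetic means gives

$$
e^{g(u)-G}\le(2x/n)^{n/2}\,e^{n/2-x}.
$$

Since $dx=\frac t2\,du$, it follows from (12) that

$$
\frac{e^{-G}}\beta\le\Big(\frac{2e}n\Big)^{n/2}\int_0^\infty x^{n/2}e^{-x}\,dx=c_n .
$$

This proves the first upper bound in (9), and with it (8).

**3. Lower bound independent of $n$.** This step is needed only when $G/\ln n$ does not tend to infinity. Let

$$
m(u)=\mathbf EZ(u)=-ug'(u),\qquad v(u)=\Big(\sum_iw_i(u)^2\Big)^{1/2}.
$$

Then $\operatorname{Var}Z(u)=v(u)^2/2$ and

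$$
g(u)+m(u)=\frac12\sum_i\big[-\ln(1-w_i)-w_i\big]\ge\frac{v(u)^2}4 . \tag{13}
$$

We have $m(u_0)=0$ and $m(u)\to\infty$, while $0<v(u)\le\sqrt n$ for $u>0$. So $m=v$ at some $u>u_0$.

At that point Chebyshev's inequality gives $\mathbf P(0\le Z\le2v)\ge1/2$, and (11) gives $\beta e^G\ge\frac12e^{-2v}$. By (13), $v^2\le4G+4v$, whence $v\le2\sqrt G+4$. Thus $-\ln\beta-G\le4\sqrt G+9$, and we have proved the first part of the next statement.

**Proposition 2.** 1) *Under (4), the bounds (9) hold for every $n\ge1$ and every $\boldsymbol\sigma$, with zero coordinates allowed.*

2) *If also $g_{\boldsymbol\lambda}(u_0)\ge g_{\boldsymbol\sigma}(u_0)$, then $\ln\beta(A,\boldsymbol\lambda)\le\ln\beta(A,\boldsymbol\sigma)+R$.*

For the second part, apply (11) to $\boldsymbol\lambda$ and (9) to $\boldsymbol\sigma$:

$$
\ln\beta(A,\boldsymbol\lambda)\le-g_{\boldsymbol\lambda}(u_0)\le-G\le\ln\beta(A,\boldsymbol\sigma)+R.\qquad\triangle
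$$

*Remark* 1. The constant $c_n$ cannot be lowered for any $n$ (Appendix, point 2).

## § 4. The asymptotic equality (5)

**1. Arbitrary threshold.** Let $\boldsymbol\sigma\in\mathcal E$ and $\alpha=\alpha(A,\boldsymbol\sigma)$. Suppose that the test (2) designed for $\boldsymbol\sigma$ is used while the true vector is $\boldsymbol\lambda$. Its miss probability is

$$
\beta_{\boldsymbol\sigma}(A,\boldsymbol\lambda)=\mathbf P\Big(\sum_i\nu_i^2\xi_i^2\le t\Big),\qquad \nu_i^2=r_i(1+\lambda_i^2).
$$

Apply (11) with $\nu_i$ in place of $\sigma_i$ and the same $t$. This gives $\beta_{\boldsymbol\sigma}(A,\boldsymbol\lambda)\le e^{-g(u)+\Delta(u)}$ for all $\boldsymbol\lambda\in\mathcal E$, where

$$
\Delta(u)=-\frac12\inf_{\boldsymbol\lambda\in\mathcal E}\sum_i\ln\left[1+\frac{u\sigma_i^2(\lambda_i^2-\sigma_i^2)}{(1+\sigma_i^2)(1+u\sigma_i^2)}\right]\ge0. \tag{14}
$$

Indeed, the expression in square brackets equals $(1+u\nu_i^2)/(1+u\sigma_i^2)$.

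By the Neyman–Pearson lemma, $\beta^*(\alpha,\{\boldsymbol\sigma\})=\beta(A,\boldsymbol\sigma)$. Together with (9), this yields, for every $u>0$,

$$
-G-R\ \le\ \ln\beta^*(\alpha,\{\boldsymbol\sigma\})\ \le\ \ln\beta^*(\alpha,\mathcal E)\ \le\ \sup_{\boldsymbol\lambda\in\mathcal E}\ln\beta_{\boldsymbol\sigma}(A,\boldsymbol\lambda)\ \le\ -g(u)+\Delta(u). \tag{15}
$$

If $G\to\infty$ and $\Delta(u_0)=o(G)$, then for $u=u_0$ both ends of (15) equal $-(1+o(1))G$.

**2. Case of $u_0$ close to 1.** Let $B\ge1$ and, as in [1], choose

$$
A=T-D+\varepsilon,\qquad \varepsilon=\sqrt{B\ln B}. \tag{16}
$$

Then $\alpha(A,\boldsymbol\sigma)\le4/\sqrt B$ (Appendix, point 1).

Suppose that $g(1)\to\infty$. Once $g(1)>0$, concavity gives $g'(0)>0$, so (4) holds. Also $u_0\le1$, because $g'(1)=-\varepsilon/2$. On $[0,1]$ we have $g''\le-B/4$, and therefore

$$
0\le G-g(1)\le\max_{d\ge0}\Big(\frac{\varepsilon d}2-\frac{Bd^2}8\Big)=\frac12\ln B .
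$$

At $u=1$, inequality (13) reads $g(1)\ge B/8-\varepsilon/2$, which shows that $B=O(g(1))$. Thus $G\sim g(1)$. If $\Delta(1)=o(g(1))$, then for $u=1$ both ends of (15) again equal $-(1+o(1))G$.

We have now established both parts of [1, Proposition 3].

**Proposition 3.** *Let $\boldsymbol\sigma\in\mathcal E$ and $\alpha=\alpha(A,\boldsymbol\sigma)$. In each of the following cases (5) holds, and the test (2) attains the minimax exponent over $\mathcal E$.*

1) *Condition (4) holds, $g(u_0)\to\infty$, and $\Delta(u_0)=o(g(u_0))$.*

2) *The threshold is given by (16), $g(1)\to\infty$, and $\Delta(1)=o(g(1))$.*

*In the second case also $\alpha\le4B^{-1/2}\le6B_n^{-1/2}$, where $B_n$ is the infimum of $B$ over $\mathcal E$.*

*Remark* 2. In [1] the sum in (14) is required to be $o(g(u))$ in absolute value, at $u=u_0$ or $u=1$ respectively. Here only its negative part is restricted.

*Remark* 3. In the second case (5) also holds at all levels $\alpha\ge\alpha(A,\boldsymbol\sigma)$ that stay bounded away from 1. The upper bound for $\beta^*(\alpha,\mathcal E)$ in (15) persists by monotonicity in $\alpha$. The lower bound follows from the usual argument for Stein's lemma. Put $d=\sqrt{2B/(1-\alpha)}$. By Chebyshev's inequality, any $\mathcal A$ with $\mathbf P_0(\mathcal A)\ge1-\alpha$ meets $\{\sum_i r_iy_i^2\ge T-d\}$ in a set of $\mathbf P_0$-probability at least $(1-\alpha)/2$. Since $B=O(g(1))$,

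$$
\mathbf P_{\boldsymbol\sigma}(\mathcal A)\ge\frac{1-\alpha}2\,e^{-(D-T+d)/2}=e^{-(1+o(1))g(1)} .
$$

## APPENDIX

**1. False alarm probability for the threshold (16).** In place of the Berry–Esseen inequality we use the usual Bernstein-type computation, as in [7, Lemma 1]. For $0\le s<1/2$,

$$
\ln\mathbf E\,e^{s\sum_ir_i(\xi_i^2-1)}=\sum_i\sum_{k\ge2}\frac{(2sr_i)^k}{2k}\le\frac{s^2B}{2(1-2s)} .
$$

Markov's inequality with $s=\varepsilon/(B+2\varepsilon)$ gives

$$
\ln\alpha(A,\boldsymbol\sigma)\le-\frac{\varepsilon^2}{2(B+2\varepsilon)}\le-\frac{\varepsilon^2}{2B}\Big(1-\frac{2\varepsilon}B\Big)=-\frac12\ln B+\frac{(\ln B)^{3/2}}{\sqrt B}.
$$

The last term is largest at $\ln B=3$, where it equals $(3/e)^{3/2}<\ln4$. $\quad\triangle$

**2. Sharpness of $c_n$.** Fix $n$, take $t=n$ and $\sigma_1=\dots=\sigma_n=s$, and let $s\to\infty$. For $s>1$ these values lie in the range $T<t<\sum_i\sigma_i^2$ of [1]. Here $u_0=1-s^{-2}$, and

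$$
G=n\ln s-\frac n2\big(1-s^{-2}\big),\qquad
\beta=\mathbf P\Big(\sum_i\xi_i^2\le\frac n{s^2}\Big)\sim\frac{(n/2)^{n/2}s^{-n}}{\Gamma(n/2+1)} .
$$

Hence $\beta e^G\to1/c_n$. $\quad\triangle$
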